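\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title[A short proof of exact recovery at criticality]{A short proof of exact recovery in critical block spin Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of L\"owe and Schubert \cite{LS20}: at criticality, the two blocks of the Ising block model on $N$ sites can be recovered from $O(N\log N)$ observations if the blocks attract each other, and from $O(\sqrt N\log N)$ observations if they repel each other. The original proof rests on a limit theorem for the block magnetizations. We replace it by one inequality, valid at fixed $N$, which expresses that a conditional expectation predicts at least as well as a linear function. The constants are explicit, and the only result used without proof is the matrix Bernstein inequality.
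\end{abstract}

\maketitle

\section{Introduction}

In \cite{BRS} Berthet, Rigollet and Srivastava asked how many independent samples of a Curie--Weiss model with two hidden blocks are needed to identify the blocks. Models of this kind come from statistical mechanics, see e.g.~\cite{GC}, and their fluctuations are studied in \cite{LS18}. The question was answered in \cite{BRS} for non-critical parameters, and L\"owe and Schubert \cite{LS20} treated the critical ones. For non-critical models with more than two blocks see \cite{BMPT}.

Let $N\ge4$ be even (for $N=2$ there is only one bisection), and let $S\subset\{1,\dots,N\}$ have $N/2$ elements. The notation $i\sim j$ means that $i$ and $j$ lie in the same one of the blocks $S$, $S^c$. The model has two parameters, $\beta>0$ and $\alpha$ with $|\alpha|\le\beta$. Its Gibbs measure on $\{-1,+1\}^N$ is $\mu(\sigma)\propto e^{-H(\sigma)}$, where
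\begin{equation}\label{hamil}
H(\sigma):=-\frac{\beta}{2N}\sum_{i\sim j}\sigma_i\sigma_j-\frac{\alpha}{2N}\sum_{i\not\sim j}\sigma_i\sigma_j .
\end{equation}
We observe independent samples $\sigma^{(1)},\dots,\sigma^{(n)}$ from $\mu$ and want to find the unordered pair $\{S,S^c\}$, with error probability at most $\delta\in(0,1)$. For $\alpha=\beta$ the measure does not depend on $S$, so we always assume $\alpha<\beta$.

The phase transition takes place on the line $|\alpha|+\beta=2$. Off this line the following is known.

\begin{theorem}[\cite{BRS}]\label{offcrit}
Let $|\alpha|+\beta\ne2$. For a constant $C=C(\alpha,\beta)$, the blocks can be recovered with probability at least $1-\delta$ from $n\ge CN\log(N/\delta)$ observations. If $\alpha\le0$ and $|\alpha|+\beta>2$, then $n\ge C\log(N/\delta)$ observations are enough.
\end{theorem}

Our subject is the critical counterpart, the main theorem of \cite{LS20}. We prove it with explicit constants and include the point $\alpha=0$.

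\begin{theorem}\label{main}
Let $\alpha<\beta$ and $|\alpha|+\beta=2$. The semidefinite program \eqref{sdp} below recovers $\{S,S^c\}$ exactly, with probability at least $1-\delta$, in each of the following cases:
\begin{itemize}
\item $\alpha>0$ and $n\ge 3000\,(1-\alpha)^{-2}\,N\log(N/\delta)$;
\item $\alpha\le0$ and $n\ge 144\,\sqrt N\log(N/\delta)$.
\end{itemize}
\end{theorem}

\begin{rem}
The algorithm is the one used in \cite{BRS,LS20}, and it does not require knowledge of $\alpha$ or $\beta$. The proof in \cite{LS20} quotes a recovery theorem from \cite{BRS}, which reduces the problem to estimating the gap between the correlations within and across blocks. This gap is then derived from the Gaussian and quartic limit laws of the magnetizations, which are found by a two-dimensional Laplace method with separate estimates on three regions. Here we need no limit law, Taylor expansion or analysis of the free energy, and we also prove the recovery step. The same argument yields Theorem \ref{offcrit}, see Remark \ref{rem:off}.
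\end{rem}

Section 2 bounds the error probability of the algorithm in terms of the pair correlations. Section 3 contains the inequality that takes the place of the limit theorem. In Section 4 we put the two together.

\section{The recovery procedure}

Let $\one$ be the all-ones vector, and put $r_i:=1$ for $i\in S$ and $r_i:=-1$ otherwise. Let $\Pi:=\Id-\frac1N\one\one^T$ be the orthogonal projection onto $\one^\perp$, so that $\Pi r=r$. Following \cite{BRS}, we center the observations, $\bar\sigma:=\Pi\sigma$, form $\hat\Gamma:=\frac1n\sum_{k}\bar\sigma^{(k)}(\bar\sigma^{(k)})^T$, and solve
\begin{equation}\label{sdp}
\max\bigl\{\tr(\hat\Gamma R):\ R\succeq0,\ R_{ii}=1\text{ for all }i\bigr\}.
\end{equation}
Here $\succeq$ is the semidefinite order on symmetric matrices. We say that \eqref{sdp} recovers the blocks if $rr^T$ is its unique maximizer. They can then be read off from the signs in any row.

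By symmetry, $\E(\sigma_i\sigma_j)$ with $i\ne j$ takes one value $Z$ for $i\sim j$ and one value $Z'$ for $i\not\sim j$. We set
\[
q:=1-Z\ge0,\qquad g:=\frac N2(Z-Z'),\qquad \lambda:=q+g,\qquad v:=\frac{r^T\sigma}{\sqrt N}.
\]
Comparing entries gives $\E(\sigma\sigma^T)=q\,\Id+\frac{Z+Z'}2\one\one^T+\frac gN rr^T$, and hence
\begin{equation}\label{cov}
\Gamma:=\E(\bar\sigma\bar\sigma^T)=q\,\Pi+\frac gN\,rr^T,\qquad \E v^2=\lambda .
\end{equation}

We use the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp} in the following form. If $W_1,\dots,W_n$ are independent, centered, symmetric $N\times N$ random matrices with operator norm $\|W_k\|\le K$ and $\E W_k^2\preceq s\,\Id$, then for $t>0$
\begin{equation}\label{bernstein}
\PP\Bigl(\frac1n\sum_{k=1}^nW_k\text{ has an eigenvalue}\ge t\Bigr)\le N\exp\Bigl(-\frac{nt^2/2}{s+Kt/3}\Bigr).
\end{equation}

The next statement is a non-asymptotic version of \cite[Theorem 3.3]{BRS}. As there, the proof uses the standard dual certificate for \eqref{sdp}, see \cite{ABH,Ban}. We apply \eqref{bernstein} to the certificate as a whole, as was done for the stochastic block model in \cite{ABH}.

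\begin{theorem}\label{recov}
If $g>0$, then \eqref{sdp} fails to recover the blocks with probability at most
\[
N\exp\Bigl(-\frac{n}{24N}\cdot\frac{g^2}{\lambda}\Bigr).
\]
\end{theorem}

\begin{proof}
For a symmetric matrix $A$ let $L(A):=\diag\bigl(r_i(Ar)_i\bigr)-A$. The map $L$ is linear, $L(A)r=0$, and every $R$ admissible in \eqref{sdp} satisfies
\[
\tr(\hat\Gamma rr^T)-\tr(\hat\Gamma R)=\tr\bigl(L(\hat\Gamma)R\bigr).
\]
Suppose that $L(\hat\Gamma)$ is positive definite on $r^\perp$. Then the right hand side is non-negative, and it vanishes only if $R$ is a multiple of $rr^T$, that is, if $R=rr^T$. So in this case the blocks are recovered.

Now $L(\hat\Gamma)$ is the average of $n$ independent copies $M_1,\dots,M_n$ of
\[
M:=L(\bar\sigma\bar\sigma^T)=\sqrt N\,v\,\diag(r_i\bar\sigma_i)-\bar\sigma\bar\sigma^T .
\]
By \eqref{cov} we have $\Gamma r=\lambda r$ and $\Gamma\preceq\lambda\,\Id$. In particular $\E M=\lambda\,\Id-\Gamma$, so
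\begin{equation}\label{mean}
x^T(\E M)x=\lambda|x|^2-q|\Pi x|^2\ge g|x|^2\qquad\text{for }x\perp r.
\end{equation}
The bounds $|v|\le\sqrt N$, $|\bar\sigma_i|\le2$ and $|\bar\sigma|^2\le N$ give $\|M\|\le3N$. Since $(A-B)^2\preceq2A^2+2B^2$ for symmetric $A$ and $B$, they also give
\[
\E M^2\preceq 8N(\E v^2)\,\Id+2N\,\Gamma\preceq10N\lambda\,\Id .
\]
Thus \eqref{bernstein} applies to $W_k:=\E M-M_k$ with $K=6N$ and $s=10N\lambda$. By \eqref{mean}, the matrix $L(\hat\Gamma)=\E M-\frac1n\sum_kW_k$ is positive definite on $r^\perp$ unless $\frac1n\sum_kW_k$ has an eigenvalue $\ge g$. We take $t=g$ and note that $s+Kg/3\le12N\lambda$, because $g\le\lambda$.
\end{proof}

\section{A correlation inequality}

It remains to bound $g^2/\lambda$ from below. With
\[
a:=\frac{\beta+\alpha}2\ge0,\qquad b:=\frac{\beta-\alpha}2>0,\qquad u:=\frac{\one^T\sigma}{\sqrt N},
\]
the Hamiltonian \eqref{hamil} reads $H=-\frac12(au^2+bv^2)$. The following inequality holds at all temperatures.

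\begin{theorem}\label{corr}
We have
\begin{equation}\label{key}
q\le\frac{\lambda}{1+b\lambda},\qquad\text{or equivalently}\qquad g\ge bq\lambda .
\end{equation}
\end{theorem}

The proof combines two classical facts. The first is that the spins are independent given the Hubbard--Stratonovich fields. These are, up to scaling, the fields whose density is analyzed in \cite{LS20}; see \cite{BB} for another use of this conditional independence. The second is that a posterior variance is bounded, on average, by the error of any linear estimator. El Alaoui and Montanari \cite{EM} use such a comparison to bound conditional covariances in stochastic localization.

\begin{proof}
Let $\xi,\eta$ be standard Gaussian variables, independent of each other and of $\sigma$, and put
\[
X:=\sqrt a\,u+\xi,\qquad Y:=\sqrt b\,v+\eta .
\]
In the joint density of $(\sigma,X,Y)$ the terms $au^2$ and $bv^2$ cancel, and what is left is proportional to
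\[
e^{-(x^2+y^2)/2}\prod_{i=1}^N\exp\Bigl(\sigma_i\,\frac{\sqrt a\,x+r_i\sqrt b\,y}{\sqrt N}\Bigr).
\]
So, given $(X,Y)$, the spins are independent, and they are identically distributed within each block. For any $i$, choosing $j\sim i$ with $j\ne i$ therefore shows that $Z=\E(\sigma_i\sigma_j)=\E\bigl[\E(\sigma_i\mid X,Y)^2\bigr]$. Writing $\V$ for the variance, we get $\E\,\V(\sigma_i\mid X,Y)=1-Z=q$, and so
\[
\E\,\V(v\mid X,Y)=\frac1N\sum_{i=1}^N\E\,\V(\sigma_i\mid X,Y)=q .
\]
On the other hand, the conditional expectation minimizes the mean square error. With $c:=\sqrt b\,\lambda/(1+b\lambda)$ this yields
\begin{equation}\label{linear}
\E\,\V(v\mid X,Y)\le\E(v-cY)^2=(1-c\sqrt b)^2\lambda+c^2=\frac{\lambda}{1+b\lambda}.
\end{equation}
The second form of \eqref{key} follows from $g=\lambda-q$.
\end{proof}

\section{Proof of Theorem \ref{main}}

\begin{proof}[Proof of Theorem \ref{main}]
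By Theorem \ref{recov} it is enough to show that $g>0$ and that $g^2/\lambda$ is at least $(1-\alpha)^2/125$ if $\alpha>0$, and at least $\sqrt N/6$ if $\alpha\le0$.

\smallskip
\emph{The case $\alpha>0$.} Here $b=1-\alpha$. Fix $i\sim j$ with $i\ne j$. Flipping $\sigma_i$ maps $\{\sigma_i=\sigma_j\}$ bijectively onto $\{\sigma_i\ne\sigma_j\}$ and changes $H$ by at most $|\alpha|+\beta=2$. Hence
\[
q=2\,\PP(\sigma_i\ne\sigma_j)\ge\frac2{1+e^2}>\frac15 .
\]
By \eqref{key} we have $g\ge0$, that is, $\lambda\ge q$. Using \eqref{key} again, we obtain $g>0$ and
\[
\frac{g^2}\lambda\ge b^2q^2\lambda\ge b^2q^3\ge\frac{(1-\alpha)^2}{125}.
\]

\emph{The case $\alpha\le0$.} Here $b=1$, so \eqref{key} says that $Z\ge1/(1+\lambda)$. Moreover $Z'\le0$. To see this, let $T:=\sum_{i\in S,\,j\notin S}\sigma_i\sigma_j$. Flipping all spins in $S^c$ turns $T$ into $-T$ and multiplies the weight of the configuration by $e^{-2\alpha T/N}$, which is at least $1$ when $T>0$. Thus $N^2Z'/4=\E T\le0$.

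It follows that $g\ge NZ/2\ge Z>0$, and so $\lambda=1-Z+g\ge1$. Therefore
\[
g\ge\frac{N}{2(1+\lambda)}\ge\frac N{4\lambda}
\qquad\text{and}\qquad
g=\lambda-q\ge\lambda-\frac{\lambda}{1+\lambda}\ge\frac\lambda2 .
\]
The product of these two bounds is $g^2\ge N/8$. We conclude that $g^2/\lambda\ge g/2\ge\sqrt N/6$.
\end{proof}

We close with two extensions, neither of which is needed for Theorem \ref{main}.

\begin{rem}\label{rem:off}
Theorem \ref{offcrit} follows in the same way. For all $-\beta\le\alpha<\beta$, the argument of the first case gives $g>0$ and $g^2/\lambda\ge8b^2(1+e^{|\alpha|+\beta})^{-3}$, so $O(N\log(N/\delta))$ observations always suffice. If $\alpha\le0$ and $|\alpha|+\beta>2$, then $b>1$, and \eqref{key} gives $Z\ge1-1/b$. Since $Z'\le0$ and $\lambda=\E v^2\le N$, we get $g^2/\lambda\ge N(1-1/b)^2/4$. Hence $n\ge96\,(1-1/b)^{-2}\log(N/\delta)$ is enough.
\end{rem}

\begin{rem}
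The condition $|\alpha|\le\beta$ is part of the definition of the model in \cite{LS20}, but the rate $\sqrt N\log(N/\delta)$ persists on the part of the critical line where $\alpha<-\beta$. There $b=1$ and $a<0$, so $X$ is not available. Instead, match the sites $i\in S$ bijectively with partners $i'\in S^c$ and put $d_i:=(\sigma_i-\sigma_{i'})/2$, so that $v=2N^{-1/2}\sum_{i\in S}d_i$. Let $\mathcal F$ be generated by $Y$ and the sums $\sigma_i+\sigma_{i'}$, which determine $u$ and all $d_i^2$. Given $\mathcal F$, the $d_i$ are independent with means $d_i^2\theta$, where $\theta:=\tanh(2Y/\sqrt N)$. Hence, for distinct $i,j\in S$,
\[
g=N\,\E(d_id_j)=N\,\E(d_i^2d_j^2\theta^2)>0 .
\]
Since $2\,\E d_i^2=1-Z'\ge1$ and $\E\theta^2\le4(1+\lambda)/N$, the comparison in \eqref{linear} gives
\[
\frac\lambda{1+\lambda}\ge\E\,\V(v\mid\mathcal F)=2\,\E\bigl[d_i^2(1-\theta^2)\bigr]\ge1-\frac{8(1+\lambda)}N ,
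\]
that is, $(1+\lambda)^2\ge N/8$. As $g\ge\lambda-2$, there is $\kappa>0$ with $g^2/\lambda\ge\kappa\sqrt N$ for all large $N$. Because $g>0$, this holds for all even $N\ge4$ with a smaller $\kappa=\kappa(\alpha)>0$. Theorem \ref{recov}, whose proof does not use the sign of $a$, now gives the claim.
\end{rem}

\end{document}
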